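# Critical Exponents for Convergence to Trembling-hand Perfect Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Refinements of the Nash equilibrium of a zero-sum sequential game can be approached by letting a tremble $\epsilon$ and an entropic regularization $1/\lambda$ vanish together. Bernasconi, Marchesi, and Trovò take $\lambda=\epsilon^{-d}$, with $d$ large but unspecified, in order to reach an *extensive-form perfect equilibrium* (EFPE). In this paper, we ask which equilibrium is reached for each value of $d$. We show that the limit is a step function of $d$ that can jump only at integers. For $j<d<j+1$, it is the maximum-entropy point of the $j$-th member of a chain of polytopes that descends from the Nash equilibria to the EFPEs. Thus, every game has an integer *critical exponent*, above which the limit is an EFPE and below which it is not. This exponent is at most $K+1$, where $K$ counts the sequences after which the same player moves again. It is bounded by the depth for generic payoffs, but it equals $K+1$ in some games that last only three moves. Hence, no polynomial schedule works for all games of constant depth. Finally, we prove that convergence at every information set costs exactly one more logarithmic factor, and that the underlying last-iterate procedure approaches the EFPEs at the worst-case rate $\tilde\Theta(T^{-1/(K+1)})$.

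## 1 Introduction

Large two-player zero-sum games with imperfect information are solved by iterative methods that approximate a *Nash equilibrium* (NE). An NE guarantees the value of the game, but it may respond poorly to a mistake. The *extensive-form perfect equilibrium* (EFPE) of Selten (1975) addresses this by forcing every action to be played with a small probability $\epsilon$ and passing to the limit.

Bernasconi, Marchesi, and Trovò (2022), henceforth BMT, designed an iterative method for taking this limit. They add an entropic regularizer of weight $1/\lambda$ to the perturbed game, and they track the unique equilibrium $z_{\lambda,\epsilon}$ as $\lambda\to\infty$ and $\epsilon\to0$. They show that the two limits do not commute, and they require $\lambda>\epsilon^{-d}$ for a sufficiently large $d$. No value of $d$ is provided, and their experiments use $d=2$. The choice matters, since their bound on the iterations needed for one regularized game is proportional to $\lambda$.

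In this paper, we ask: *what does $z_{\lambda,\epsilon}$ converge to along $\lambda=\epsilon^{-d}$, for an arbitrary $d>0$?*

Our answer uses a hierarchy of refinements. We call a profile *perfect of order $j$* if it is a limit of profiles that solve the $\epsilon$-perturbed game up to an error $o(\epsilon^j)$. We prove that these profiles form a polytope, and that every $d\in(j,j+1)$ selects its maximum-entropy point. As a result, each game has an integer critical exponent $d^\star$ that separates the schedules leading to an EFPE from those that do not.

Next, we determine how large $d^\star$ can be. One may expect it to be bounded by the depth of the game, because no node is reached with probability of smaller order than $\epsilon^{\text{depth}}$. We prove that this is true for generic payoffs and false in general. Indifference conditions can carry a tremble from one branch of the tree to another, where it is multiplied by a new tremble. In this way, a game with three moves per play and $3K+4$ information sets can have $d^\star=K+1$, which matches our upper bound. In particular, $d=2$ fails on a game with seven information sets.

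We conclude with two consequences for the method of BMT. First, we find the exact condition under which it reaches an EFPE in behavioral strategies. Second, we give rates of convergence in $\ell_2$-distance to the set of EFPEs, which BMT leave open, and we show that their exponent cannot be improved.

## 2 Related Works

In this section, we place our results in the literature and credit the tools that we borrow.

Exact refinements of zero-sum games were first computed through perturbed linear programs (LPs) (Miltersen and Sørensen, 2010; Farina and Gatti, 2017; Farina et al., 2018). These works use the fact that basic solutions are rational functions of $\epsilon$, which goes back to Jeroslow (1973) and which we also use. They concern exact solutions of the perturbed game, while we need to classify solutions that are accurate only to a given order.

Iterative methods for a fixed $\epsilon$ appear in (Farina et al., 2017; Kroer et al., 2017; Liu et al., 2023). Ren et al. (2025) decrease $\epsilon$ adaptively, with convergence theorems stated for fixed $\epsilon$. Hou et al. (2026) follow a perturbed logit path to a normal-form perfect equilibrium. The closest result to ours is Theorem 2 of BMT, described above. Its proof chooses the exponent after the target accuracy, and we do not rely on it. To the best of our knowledge, no earlier work identifies the intermediate limits or gives tight bounds on the exponent.

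Without trembles, the selection of a maximum-entropy solution by vanishing regularization is classical (Cominetti and San Martín, 1994; Attouch, 1996), and Leal (2026) studies it empirically for game solvers. We use the standard comparison inequality behind it. Error bounds for a fixed LP or game are also well known (Hoffman, 1952; Gilpin et al., 2012). Our contribution there is the exact worst-case dependence on $\epsilon$.

Finally, our hierarchy is analogous to that of $n$-discount optimality in Markov decision processes, which ends at Blackwell optimality (Veinott, 1969). Our result on generic payoffs adapts the method used to show that sequential and perfect equilibria generically coincide (Kreps and Wilson, 1982; Blume and Zame, 1994).

## 3 Preliminaries

### 3.1 Extensive-form Games and the Sequence Form

We consider finite two-player zero-sum extensive-form games (EFGs) with perfect recall and positive chance probabilities. Player $i$ has a set $\mathcal I_i$ of information sets (infosets). An infoset $I$ has $n_I$ actions and a parent sequence $\sigma(I)$, which is the empty sequence $\varnothing$ if its owner has not moved before. We write $Ia$ for the sequence ending with action $a$ at $I$, and $\mathcal C_\sigma$ for the infosets of the same player whose parent is $\sigma$.

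A sequence-form strategy $x\in\mathcal X$ of the first player is a nonnegative vector with $x[\varnothing]=1$ and $\sum_a x[Ia]=x[\sigma(I)]$ (von Stengel, 1996). The second player's set $\mathcal Y$ is analogous. The first player maximizes $x^\top Uy$ and the second one minimizes it.

A nonempty sequence $\sigma$ is *internal* if $\mathcal C_\sigma\neq\emptyset$. **We denote by $K$ the total number of internal sequences of the two players.** It is smaller than the number of infosets, and it is zero in normal-form games.

The positive constants $c,C$ and those hidden in $O(\cdot)$ depend only on the game. The tremble $\epsilon$ is assumed to be below a game-dependent threshold.

### 3.2 Extensive-form Perfect Equilibria

Let $\mathcal X^\epsilon$ consist of the $x\in\mathcal X$ with $x[Ia]\ge\epsilon\, x[\sigma(I)]$ for all $Ia$. Define $\mathcal Y^\epsilon$ likewise, and let $\mathcal Z^\epsilon:=\mathcal X^\epsilon\times\mathcal Y^\epsilon$. For $z=(x,y)\in\mathcal Z^\epsilon$, let
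$$\mathrm{Gap}_\epsilon(z):=\max_{x'\in\mathcal X^\epsilon}x'^\top Uy-\min_{y'\in\mathcal Y^\epsilon}x^\top Uy'.$$

**Definition 1.** An *$\epsilon$-EFPE* is a profile $z\in\mathcal Z^\epsilon$ with $\mathrm{Gap}_\epsilon(z)=0$. An *EFPE* is a limit point of $\epsilon$-EFPEs as $\epsilon\to0$. We denote the set of EFPEs by $\mathcal E$.

This is the definition used by BMT. Selten's original notion allows a different lower bound for each action, and we call the resulting limits *Selten-perfect*. Every EFPE is the sequence form of a Selten-perfect equilibrium.

### 3.3 Regularized and Perturbed Games

For $x\in\mathcal X^\epsilon$, let $b[Ia]:=x[Ia]/x[\sigma(I)]$ be its behavioral strategy. The regularizer of BMT is
$$H_1^\epsilon(x):=\sum_{I\in\mathcal I_1}\alpha_I\,x[\sigma(I)]\,h^\epsilon(b[I]),\qquad h^\epsilon(p):=\sum_a(p_a-\epsilon)\log(p_a-\epsilon),$$
where $\alpha_I:=2+2\max_a\sum_{J\in\mathcal C_{Ia}}\alpha_J$. Terms with $x[\sigma(I)]=0$ are zero. Define $H_2^\epsilon$ likewise, and let $H^\epsilon(z):=H_1^\epsilon(x)+H_2^\epsilon(y)$. We call $-H^0$ the *entropy*.

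We denote by $z_{\lambda,\epsilon}$ the unique saddle point on $\mathcal Z^\epsilon$ of
$$x^\top Uy-\tfrac1\lambda H_1^\epsilon(x)+\tfrac1\lambda H_2^\epsilon(y).$$
A *schedule* is a sequence of positive pairs $(\lambda_k,\epsilon_k)\to(\infty,0)$. Given a schedule, we write $z_k:=z_{\lambda_k,\epsilon_k}$.

## 4 Limits of Sequences of Equilibria

In this section, we identify the limit of $z_k$. First, we introduce the refinements that lie between NEs and EFPEs. Then, we show how the schedule chooses among them. All the proofs are in the appendix.

### 4.1 Perfection of Finite Order

**Definition 2.** For an integer $j\ge0$, a profile is *perfect of order $j$* if it is the limit of profiles $z^k\in\mathcal Z^{\epsilon_k}$ with $\epsilon_k\to0$ and $\mathrm{Gap}_{\epsilon_k}(z^k)=o(\epsilon_k^j)$. We denote the set of these profiles by $\mathcal E_j$.

The key property of this notion is that an error $o(\epsilon^j)$ can always be improved to $O(\epsilon^{j+1})$ without changing the limit. Formally:

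**Theorem 1.** *The sets $\mathcal E_0\supseteq\mathcal E_1\supseteq\cdots$ are nonempty polytopes, $\mathcal E_0$ is the set of NEs, and $\mathcal E_j=\mathcal E$ for all large $j$. Moreover:*

1. *every $z\in\mathcal E_j$ is the limit of a family $z(\epsilon)\in\mathcal Z^\epsilon$, defined for all small $\epsilon$, with $\mathrm{Gap}_\epsilon(z(\epsilon))=O(\epsilon^{j+1})$, and the gap can be taken to be zero if $z\in\mathcal E$;*
2. *every $\epsilon$-EFPE is within distance $O(\epsilon)$ of $\mathcal E$.*

### 4.2 Which Equilibrium a Schedule Selects

Let $\zeta_j$ be the unique maximizer of the entropy over $\mathcal E_j$, and let $\zeta_\infty$ be the one over $\mathcal E$. Intuitively, when $\epsilon^{j+1}\ll1/\lambda\ll\epsilon^j$, losses of order $\epsilon^j$ outweigh any gain in entropy, while losses of order $\epsilon^{j+1}$ are negligible. Theorem 1 says that there is no order in between. Formally:

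**Theorem 2.** *Consider any EFG and any schedule.*

1. *If $\lambda_k\epsilon_k^j\to\infty$ and $\lambda_k\epsilon_k^{j+1}\to0$ for an integer $j\ge0$, then $z_k\to\zeta_j$.*
2. *If $\lambda_k\epsilon_k^j\to\mu\in(0,\infty)$ for an integer $j\ge1$, then $z_k$ converges to a point $\xi_j(\mu)$ that depends only on $j$ and $\mu$. The curve $\xi_j$ is continuous, and it tends to $\zeta_{j-1}$ as $\mu\to0$ and to $\zeta_j$ as $\mu\to\infty$.*

In particular, the limit along $\lambda=\epsilon^{-d}$ exists for every $d>0$, and it equals $\zeta_{\lfloor d\rfloor}$ whenever $d$ is not an integer. We define the *critical exponent* of the game as
$$d^\star:=\min\{j\ge0:\zeta_j\in\mathcal E\}.$$

**Corollary 1.** *If $\lambda_k\epsilon_k^{d^\star}\to\infty$, then $z_k$ converges to the maximum-entropy EFPE $\zeta_\infty$. If $\lambda_k\epsilon_k^{d^\star}\to0$, then no accumulation point of $z_k$ is an EFPE.*

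## 5 The Size of the Critical Exponent

### 5.1 An Upper Bound

We bound $d^\star$ by means of an error bound that does not involve the regularizer. Formally:

**Theorem 3.** *Every $z\in\mathcal Z^\epsilon$ is within distance $C\,\mathrm{Gap}_\epsilon(z)/\epsilon^{K+1}$ of an $\epsilon$-EFPE. Consequently, $\mathcal E_{K+1}=\mathcal E$ and $d^\star\le K+1$.*

Together with Theorem 1, this applies to any solver for perturbed games: an output with gap $\delta$ is within $O(\epsilon+\delta/\epsilon^{K+1})$ of an exact EFPE.

### 5.2 Shallow Games with a Large Exponent

We now build a game $\Gamma_K$ with two actions at each infoset. We name each infoset after the mean of the action played there. The first player has an infoset $r$ with actions $\{0,1\}$ and infosets $v_0,\dots,v_K$ with actions $\{-1,1\}$. The second player has infosets $q_0,\dots,q_K$ and $p_1,\dots,p_{K+1}$ with actions $\{0,1\}$. For $1\le j\le K$, infoset $p_j$ follows action $1$ at $q_j$. All the other infosets have parent $\varnothing$. With the convention $q_{K+1}:=1$, let
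$$\Phi:=(q_0-2)\,r+\sum_{j=0}^{K}\big(2-4q_j+q_{j+1}p_{j+1}\big)\,v_j .$$

Chance draws one of the monomials of $\Phi$ uniformly. The players then move at the infosets appearing in it, with the first player going first, and they observe only the infoset at which they are moving. Action $0$ at $q_j$ ends the game with payoff zero. Otherwise, the payoff is the value of the monomial at the chosen actions. After a common rescaling, the payoffs lie in $[-1,1]$ and the expected utility is $\gamma\Phi$, where $\gamma>0$ can be as small as we wish.

The game has $3K+4$ infosets and $K$ internal sequences, and the players make at most three moves in any play. Intuitively, indifference at $q_j$ forces $4v_j=p_jv_{j-1}$. Since $v_{j-1}>0$, action $1$ at $p_j$ is a mistake, so that $p_j=\epsilon$. Thus $v_j=(\epsilon/4)^{j+1}$, and the last mistake has a cost of order $\epsilon^{K+1}$. Formally:

**Theorem 4.** *The game $\Gamma_K$ has a unique Selten-perfect equilibrium $z^\circ$. If $\lambda_k\epsilon_k^{K+1}$ is bounded, then $z^\circ$ is not an accumulation point of $z_k$. Moreover, $\zeta_0,\dots,\zeta_{K+1}$ are pairwise distinct and $d^\star=K+1$.*

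Hence, all the jumps allowed by Theorems 2 and 3 occur in one game, and allowing non-uniform trembles does not make the intermediate limits perfect. We also obtain a characterization of the safe schedules.

**Corollary 2.** *A schedule leads to an EFPE in every EFG with at most $K$ internal sequences if and only if $\lambda_k\epsilon_k^{K+1}\to\infty$. It does so in every EFG, or equivalently in every EFG with at most three moves by the players in each play, if and only if $\log\lambda_k/\log(1/\epsilon_k)\to\infty$.*

### 5.3 Generic Payoffs

The payoffs of $\Gamma_K$ satisfy exact relations, and the next theorem shows that some such degeneracy is necessary. Let $D$ be the largest number of moves that one player makes before a decision node of the other.

**Theorem 5.** *Fix the tree, the infosets, and the chance probabilities. Then $d^\star\le D$ for all terminal payoffs outside a semialgebraic set of measure zero. For every $D\ge1$, there is a tree for which $d^\star=D$ on a nonempty open set of payoffs.*

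## 6 Consequences for the Last-iterate Algorithm

### 6.1 Convergence at Every Infoset

A limit in sequence form says nothing about the infosets that follow a player's own mistakes. Thus, we call *behavioral EFPE* a limit point of the behavioral profiles of $\epsilon$-EFPEs. To control these profiles, we need relative error bounds. Formally:

**Theorem 6.** *Let $\theta:=\epsilon+\frac{\log(1/\epsilon)}{\lambda\epsilon^{K+1}}$. If $\theta\le c$, there is an $\epsilon$-EFPE $\hat z$ such that, for every sequence $\sigma$,*
$$\big|z_{\lambda,\epsilon}[\sigma]-\hat z[\sigma]\big|\le C\theta\min\{\hat z[\sigma],\epsilon\}.$$

The logarithm, which is absent from Corollary 2, cannot be removed. Intuitively, a regularized player uses an action with probability $O(\epsilon)$ only if it is worse by order $\log(1/\epsilon)/\lambda$. This bias can reverse a later decision whose stake is $\epsilon^{K+1}$.

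**Theorem 7.** *Let $K\ge1$. All the accumulation points of the behavioral profiles of $z_k$ are behavioral EFPEs, in every EFG with at most $K$ internal sequences, if and only if*
$$\lambda_k\epsilon_k^{K+1}/\log(1/\epsilon_k)\to\infty.$$

Unlike in Theorem 4, necessity here is only claimed with respect to uniform trembles.

### 6.2 Convergence Rates

Let $G(x,y):=(-Uy,U^\top x)$, and let $B^\epsilon$ be the Bregman divergence of $H^\epsilon$. For a step size $\eta$, define
$$P(\tilde z,z'):=\arg\min_{z\in\mathcal Z^\epsilon}\Big\{G(z')^\top z+\tfrac1\lambda H^\epsilon(z)+\tfrac1\eta B^\epsilon(z\,|\,\tilde z)\Big\}.$$
The procedure of BMT iterates $z^{t+1/2}=P(z^{t-1/2},z^t)$ and $z^{t+1}=P(z^{t+1/2},z^t)$. We start it from $z^{-1/2}=z^0=\arg\min H^\epsilon$.

**Theorem 8.**

1. *In any EFG, fix a sufficiently small $\eta$, and set $\lambda=\eta T/(4\log T)$ and $\epsilon=(\log^3T/T)^{1/(K+1)}$. Then $\mathrm{dist}(z^T,\mathcal E)=O\big((\log^3T/T)^{1/(K+1)}\big)$ as $T\to\infty$.*
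2. *In $\Gamma_K$, we have $\|z^T-z^\circ\|_2\ge c\,T^{-1/(K+1)}$ for all $T\ge1$, $\eta\le1$, $\lambda\in(0,\infty]$, and $\epsilon$. Similarly, $\|z_{\lambda,\epsilon}-z^\circ\|_2\ge c\,\lambda^{-1/(K+1)}$ for all $\lambda\ge1$ and $\epsilon$.*

Restarting with doubling horizons removes the need to know $T$. The lower bounds concern this procedure with this initialization, and the equilibria that it tracks. They are not claims about all algorithms.

## Appendix Index

- Appendix A proves the classification of the limits (Section 4).
- Appendix B proves the bounds on the critical exponent (Section 5).
- Appendix C proves the behavioral threshold and the rates (Section 6).

## A Proofs Omitted from Section 4

**Lemma 1.** *(a) The functions $H^\epsilon$, for $\epsilon\ge0$, are uniformly bounded and strictly convex. If $\epsilon_k\to0$ and $z^k\in\mathcal Z^{\epsilon_k}$ tends to $z$, then $H^{\epsilon_k}(z^k)\to H^0(z)$.*

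*(b) Let $(x^*,y^*)=z_{\lambda,\epsilon}$. Then $\mathrm{Gap}_\epsilon(z_{\lambda,\epsilon})\le C/\lambda$ and, for every $z=(x,y)\in\mathcal Z^\epsilon$,*
$$H^\epsilon(z_{\lambda,\epsilon})-H^\epsilon(z)\le\lambda\,(x^{*\top}Uy-x^\top Uy^*)\le\lambda\,\mathrm{Gap}_\epsilon(z).\tag{1}$$

*Proof.* (a) The function $h^\epsilon(p)$ is bounded and jointly continuous in $(\epsilon,p)$. The term of $H^{\epsilon_k}$ at $I$ tends to zero if the weight of $\sigma(I)$ does, and otherwise the behavioral strategy at $I$ converges. Each term is convex, being a perspective of $h^\epsilon$. Given two distinct strategies, consider a first infoset at which they differ. Its parent has the same positive weight in both, so its term is strictly convex on the segment joining them.

(b) The first inequality in (1) is the sum of the two saddle-point inequalities, and the second one is the definition of the gap. The first one also gives $x^\top Uy^*-x^{*\top}Uy\le C/\lambda$ for all $z$. ∎

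We use the following LP for the first player. All statements about it have symmetric versions for the second player. Its variables are $w=(x,m,s)$, where $x[\varnothing]=1$ is a constant. Writing $\nu[J]:=m[J]+\epsilon\sum_a s[Ja]$ for $J\in\mathcal I_2$, it maximizes
$$\phi(w):=(U^\top x)[\varnothing]+\sum_{J\in\mathcal I_2:\ \sigma(J)=\varnothing}\nu[J]$$
subject to the following constraints, for all $I\in\mathcal I_1$, $J\in\mathcal I_2$, and actions $a$:
$$\begin{aligned}
&\text{(L1)}\quad \textstyle\sum_a x[Ia]=x[\sigma(I)], &&\text{(L2)}\quad x[Ia]-\epsilon\,x[\sigma(I)]\ge0,\\
&\text{(L3)}\quad m[J]+s[Ja]=(U^\top x)[Ja]+\textstyle\sum_{J'\in\mathcal C_{Ja}}\nu[J'],\qquad &&\text{(L4)}\quad s[Ja]\ge0.
\end{aligned}$$
The constraint matrix has full column rank. Indeed, the homogeneous equations associated with (L2), (L4), and (L3) force in turn $x=0$ (top-down), $s=0$, and $m=0$ (bottom-up).

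Multiplying (L3) by $y[Ja]$ and summing gives, for feasible $w$ and $y\in\mathcal Y$,
$$x^\top Uy=\phi(w)+\sum_{Ja}s[Ja]\big(y[Ja]-\epsilon\,y[\sigma(J)]\big).\tag{2}$$
Thus $\phi(w)\le\min_{y\in\mathcal Y^\epsilon}x^\top Uy$. For any $x\in\mathcal X^\epsilon$, equality is attained by choosing $m,s$ bottom-up so that $\min_a s[Ja]=0$, because $y$ can put probability $\epsilon$ on every action with $s[Ja]>0$.

Hence, the optimum $\phi^*_\epsilon$ is the value of the perturbed game. We call
$$L_\epsilon(x):=\phi_\epsilon^*-\min_{y\in\mathcal Y^\epsilon}x^\top Uy\ge0$$
the *loss* of $x$. The gap is the sum of the two players' losses.

**Proof of Theorem 1.** A nonzero rational function has constant sign for small $\epsilon>0$. Therefore, the feasible bases and the optimal bases of the LP do not depend on $\epsilon$ once it is small. Let $w_1(\epsilon),\dots,w_N(\epsilon)$ be the basic feasible solutions, which are rational in $\epsilon$. Their $x$-parts are bounded, so $x_i(\epsilon)=x_i(0)+O(\epsilon)$.

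The function $\ell_i(\epsilon):=\phi^*_\epsilon-\phi(w_i(\epsilon))\ge0$ is rational. Either it vanishes identically, and we set $o_i:=\infty$, or it is $\Theta(\epsilon^{o_i})$ for an integer $o_i$. At least one $o_i$ is infinite.

A feasible point is a convex combination of vertices plus a recession direction. Such a direction has zero $x$-part and does not increase $\phi$. So every $x\in\mathcal X^\epsilon$ admits convex weights $\mu_i$ with
$$x=\sum_i\mu_ix_i(\epsilon),\qquad\sum_i\mu_i\ell_i(\epsilon)\le L_\epsilon(x).$$

If $L_{\epsilon_k}(x^k)=o(\epsilon_k^j)$, then the weights of the indices with $o_i\le j$ tend to zero. Any limit of $x^k$ thus lies in
$$X_j:=\mathrm{conv}\{x_i(0):o_i\ge j+1\}.$$
Conversely, for fixed weights supported on these indices,
$$L_\epsilon\Big(\sum_i\mu_ix_i(\epsilon)\Big)\le\sum_i\mu_i\ell_i(\epsilon)=O(\epsilon^{j+1}).$$
Defining $Y_j$ symmetrically, we get $\mathcal E_j=X_j\times Y_j$.

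In the same way, the strategies of zero loss are exactly the convex combinations of the $x_i(\epsilon)$ with $o_i=\infty$. This proves items 1 and 2. It also gives $\mathcal E_j=\mathcal E$ as soon as $j$ is at least every finite order of the two players.

Finally, every profile is a limit of profiles in $\mathcal Z^\epsilon$, and $\mathrm{Gap}_\epsilon$ differs from the Nash gap by $O(\epsilon)$. So $\mathcal E_0$ is the set of NEs. ∎

**Proof of Theorem 2.** Let $z$ be an accumulation point of $z_k$. The gap bound of Lemma 1 gives
$$\lambda_k\epsilon_k^j\to\infty\ \Longrightarrow\ z\in\mathcal E_j.\tag{3}$$
Applying (1) to the families that Theorem 1 provides for $\zeta_j$ and $\zeta_\infty$ gives
$$\lambda_k\epsilon_k^{j+1}\to0\ \Longrightarrow\ H^0(z)\le H^0(\zeta_j),\qquad\text{and always}\quad H^0(z)\le H^0(\zeta_\infty).\tag{4}$$
Item 1 follows, since $\zeta_j$ is the unique minimizer of $H^0$ on $\mathcal E_j$.

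For item 2, the map $\epsilon\mapsto z_{\mu\epsilon^{-j},\epsilon}$ is bounded and first-order definable in the real exponential field. This structure is o-minimal (Wilkie, 1996), so definable functions of one variable are monotone near $0^+$. Hence, the map has a limit $\xi_j(\mu)$.

Given a schedule as in item 2, let $\lambda_k':=\mu\epsilon_k^{-j}$, $z_k':=z_{\lambda_k',\epsilon_k}$, and $\beta_k:=x_k^\top Uy_k'-x_k'^\top Uy_k$. Then
$$-\mathrm{Gap}_{\epsilon_k}(z_k)\le\beta_k\le\mathrm{Gap}_{\epsilon_k}(z_k'),$$
so $\beta_k=O(1/\lambda_k)$. Comparing both equilibria with their midpoint in (1) yields
$$H^{\epsilon_k}(z_k)+H^{\epsilon_k}(z_k')-2H^{\epsilon_k}\Big(\frac{z_k+z_k'}2\Big)\le\frac{(\lambda_k-\lambda_k')\beta_k}{2}\to0.$$
By the strict convexity of $H^0$, every accumulation point of $z_k$ equals $\xi_j(\mu)$.

Finally, let $\mu_k\to\mu\in[0,\infty]$. Choose $\epsilon_k\le\min\{\mu_k,1/\mu_k\}/k$ so small that, with $\lambda_k:=\mu_k\epsilon_k^{-j}$, we have $\|z_k-\xi_j(\mu_k)\|\le1/k$. This schedule satisfies $\lambda_k\epsilon_k^{j-1}\to\infty$ and $\lambda_k\epsilon_k^{j+1}\to0$. By what we have proved, its limit is $\zeta_{j-1}$ if $\mu=0$, $\xi_j(\mu)$ if $0<\mu<\infty$, and $\zeta_j$ if $\mu=\infty$. ∎

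**Proof of Corollary 1.** Since $\zeta_{d^\star}\in\mathcal E\subseteq\mathcal E_{d^\star}$, we have $\zeta_{d^\star}=\zeta_\infty$. The first claim follows from (3) and the second part of (4).

In the second claim, necessarily $d^\star\ge1$. As $\zeta_{d^\star-1}\notin\mathcal E$, its uniqueness and (4) give $H^0(z)\le H^0(\zeta_{d^\star-1})<\min_{\mathcal E}H^0$. ∎

## B Proofs Omitted from Section 5

### B.1 The Error Bound

The *tableau* of the LP has a row for each constraint, a row for the objective, a column for each variable, and a column for the constant terms.

**Lemma 2.** *All the minors of the tableau are $O(1)$. A nonzero minor has absolute value at least $c\epsilon^K$ if it uses neither the objective row nor the constant column, and at least $c\epsilon^{K+1}$ if it uses only one of them.*

*Proof.* The entries are affine in $\epsilon$. Outside the objective row and the constant column, $\epsilon$ occurs only in the columns $x[\sigma]$ of the first player's internal sequences and in the rows (L3) of the second player's internal sequences. These are $K$ rows and columns in total, and each term of a determinant uses each of them at most once. So the minors in the statement are polynomials of degree at most $K$ and $K+1$, respectively. There are finitely many of them, and each nonzero one is dominated near zero by its lowest-order term. ∎

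**Proof of Theorem 3.** We use a conformal decomposition (Rockafellar, 1969). Write the constraints as $Ew=e$ and $Nw\ge f$, with $w\in\mathbb R^n$. Lift $x$ to a feasible $w$ with $\phi^*_\epsilon-\phi(w)=L_\epsilon(x)$. Let $w^*$ be optimal, and let $\psi$ be the linear part of $\phi$. Consider the cone
$$\{h:\ Eh=0,\ \ (Nh)_i\in\mathbb R_{\ge0}\cdot(N(w^*-w))_i\ \text{ for all }i\}.$$
It is pointed, by the full column rank, and it contains $w^*-w$. Thus $w^*-w=\sum_lh_l$, where each $h_l$ lies on an extreme ray. Adding any subset of the $h_l$ to $w$ gives a feasible point, because each slack stays between its values at $w$ and at $w^*$. In particular, $w^*-h_l$ is feasible, so $\psi(h_l)\ge0$.

An extreme ray spans the kernel of $n-1$ independent constraint rows. By Cramer's rule, $h_l$ is a multiple of the vector $g_l$ of their signed maximal minors. Up to sign, $\psi(g_l)$ is the minor obtained by adding the objective row. So, whenever $\psi(h_l)>0$, Lemma 2 gives
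$$\|h_l\|\le C\epsilon^{-K-1}\psi(h_l).$$

The point $\hat w:=w+\sum_{l:\psi(h_l)>0}h_l$ is therefore optimal, and $\|\hat w-w\|\le C\epsilon^{-K-1}L_\epsilon(x)$. Doing the same for the second player proves the bound. It implies $\mathcal E_{K+1}=\mathcal E$, and so $d^\star\le K+1$. ∎

### B.2 Regularized Best Responses

Dilated regularizers are optimized by backward induction (Hoda et al., 2010). The minimizer of $x^\top Uy+H_2^\epsilon(y)/\lambda$ is obtained from
$$Q[Ja]:=(U^\top x)[Ja]+\sum_{J'\in\mathcal C_{Ja}}V[J'],\qquad V[J]:=\min_{p}\Big\{\sum_ap_aQ[Ja]+\frac{\alpha_J}\lambda h^\epsilon(p)\Big\},$$
where $p$ ranges over the distributions with all entries at least $\epsilon$. Let $m[J]:=\min_aQ[Ja]$ and $s[Ja]:=Q[Ja]-m[J]$. Solving the local problem and using $h^\epsilon=O(1)$ gives
$$b[Ja]=\epsilon+(1-n_J\epsilon)\frac{e^{-\lambda s[Ja]/\alpha_J}}{\sum_{a'}e^{-\lambda s[Ja']/\alpha_J}},\qquad V[J]=m[J]+\epsilon\sum_as[Ja]+O(1/\lambda).\tag{5}$$
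The first player is symmetric, with $m[I]:=\max_aQ[Ia]$ and $s[Ia]:=m[I]-Q[Ia]$.

Consider a binary infoset of weight $\alpha$ at which $\lambda Q$ equals $S$ for action $1$ and zero for action $0$. There, (5) says that the probability of action $1$ and the scaled value are
$$\epsilon+\frac{1-2\epsilon}{1+e^{S/\alpha}}\qquad\text{and}\qquad\lambda V=\min\{\epsilon S,(1-\epsilon)S\}+O(1).\tag{6}$$

At the equilibrium $z_{\lambda,\epsilon}$, we call a sequence $Ia$ of either player *discarded* if
$$s[Ia]>(K+2)\,\alpha_I\log(1/\epsilon)/\lambda,$$
and *retained* otherwise. Every infoset has a retained action. With $\delta:=\epsilon^{K+2}+\log(1/\epsilon)/\lambda$, formula (5) gives
$$b[Ia]-\epsilon\le\delta\ \text{ if $Ia$ is discarded},\qquad s[Ia]=O(\delta)\ \text{ if $Ia$ is retained}.\tag{7}$$

### B.3 The Game $\Gamma_K$

**Lemma 3.** *Impose arbitrary lower bounds in $[0,1/16]$ on the action probabilities of $\Gamma_K$. In every equilibrium, $q_j\in[1/2,3/4]$ for $0\le j\le K$. Moreover, $4v_0=r$ and $4v_j=p_jv_{j-1}$ for $1\le j\le K$.*

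*Proof.* The function $\Phi$ is affine in each variable. The coefficient of $v_j$ lies in $[2-4q_j,\,3-4q_j]$. The coefficient of $q_j$ is $r-4v_0$ for $j=0$, and $p_jv_{j-1}-4v_j$ otherwise.

If $q_j>3/4$, the coefficient of $v_j$ is negative, so $v_j\le-7/8$. Then the coefficient of $q_j$ is positive, so $q_j\le1/16$, a contradiction. Symmetrically, $q_j<1/2$ gives $v_j\ge7/8$ and then $q_j\ge15/16$. Thus $q_j\in[1/2,3/4]$ is interior, and its coefficient vanishes. ∎

The next lemma makes no assumption on the first player's strategy.

**Lemma 4.** *Let $\Lambda>0$ and $\epsilon\le1/16$, and let $\bar x\in\mathcal X$ have means $\bar r,\bar v_j$. Let $y$ minimize $\Lambda\bar x^\top Uy+H_2^\epsilon(y)$, and put $R:=\gamma\Lambda\bar r$ and $S_j:=\gamma\Lambda\bar v_j$. Then $p_{j+1}$ is given by (6) with $S=S_j$. If $q_0,\dots,q_j\in[1/4,7/8]$, then*
$$S_j=\epsilon^jR/4^{j+1}+O(1).$$

*Proof.* The scaled cost of action $1$ is $S_j$ at $p_{j+1}$, and it is $R-4S_0$ at $q_0$. By (6), at $q_j$ with $j\ge1$ it is
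$$\min\{\epsilon S_{j-1},(1-\epsilon)S_{j-1}\}-4S_j+O(1).$$
Again by (6), $q_j\in[1/4,7/8]$ forces the cost at $q_j$ to be $O(1)$ in absolute value. This proves the case $j=0$. Inductively, $R\ge0$ gives $S_{j-1}\ge-C$. So the minimum is $\epsilon S_{j-1}+O(1)$, and $4S_j=\epsilon S_{j-1}+O(1)$. ∎

**Proof of Theorem 4.** With positive lower bounds, Lemma 3 gives $0<v_j\le1/4$ for all $j$. The coefficient of $p_{j+1}$ is $q_{j+1}v_j>0$, and that of $r$ is $q_0-2<0$. So $r$ and all the $p_j$ are at their lower bounds. Since $v_j$ is interior, $4q_j=2+q_{j+1}p_{j+1}$. As the bounds vanish, the only possible limit is
$$z^\circ:\qquad r=0,\quad v_j=0,\quad p_{j+1}=0,\quad q_j=1/2\qquad(0\le j\le K).$$

Now take any schedule. By (3), its accumulation points are NEs, so Lemma 3 gives $q_j\in[1/4,7/8]$ for large $k$. The coefficient of $r$ is at most $-1$, so $\epsilon_k\le r\le\epsilon_k+e^{-c\lambda_k}$. We apply Lemma 4 with $\Lambda=\lambda_k$ and $R=\gamma\lambda_k\epsilon_k+O(1)$, obtaining
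$$S_j=\gamma\lambda_k(\epsilon_k/4)^{j+1}+O(1).\tag{8}$$

By (6), $p_i\to0$ if $\lambda_k\epsilon_k^i\to\infty$, while $p_i$ stays away from zero if $\lambda_k\epsilon_k^i$ is bounded. The case $i=K+1$ is the claim about accumulation points. Taking $\lambda_k=\epsilon_k^{-j-1/2}$ shows that the coordinate $q_ip_i$ of $\zeta_j$ vanishes exactly when $i\le j$. This proves the remaining claims. ∎

**Proof of Corollary 2.** Sufficiency follows from Theorem 3 and Corollary 1. For necessity, apply Theorem 4 to a subsequence on which $\lambda_k\epsilon_k^{K+1}$ is bounded. Finally, the condition holds for all $K$ exactly when $\log\lambda_k/\log(1/\epsilon_k)\to\infty$. ∎

### B.4 Generic Payoffs

**Proof of Theorem 5.** We use the following fact (Coste, 2000, Chapter 3). If $W\subseteq\mathbb R^n\times\mathbb R^{n'}$ is semialgebraic, then the points $u\in\mathbb R^n$ at which the fiber $(\mathrm{cl}\,W)_u$ differs from $\mathrm{cl}(W_u)$ form a semialgebraic set of dimension less than $n$. We apply it to
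$$W:=\{(u,\epsilon,z):\ \epsilon>0\text{ and $z$ is an $\epsilon$-EFPE for the terminal payoffs }u\}.$$

Fix a non-exceptional $u$ and let $\lambda=\epsilon^{-D-1/2}$, so that $z_{\lambda,\epsilon}\to\zeta_D$. A path with $D$ moves of one player contains at least $D-1$ internal sequences. Hence $D\le K+1$ and $\delta/\epsilon^D\to0$. We show that $z_{\lambda,\epsilon}$ is close to an exact $\epsilon$-EFPE of a nearby zero-sum game.

Obtain a behavioral profile $\hat b$ by lowering each discarded action to probability $\epsilon$ and moving the excess to a retained action. By (7), $\hat b=b+O(\delta)$. For a node $h\in I$, let $\pi(h)$ be the product of the probabilities of the chance moves and the opponent's moves leading to $h$ under $\hat b$. Then $\pi(I):=\sum_{h\in I}\pi(h)\ge c\epsilon^D$. Define the counterfactual values
$$\hat Q[Ia]:=\sum_{h\in I}\pi(h)\,\mathbb E_{\hat b}[u\mid ha].$$

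Unrolling its recursion shows that $Q[Ia]$ is the same expression under $b$, plus $O(1/\lambda)$. Let $\tilde Q[Ia]$ be $m[I]$ if $Ia$ is retained and $Q[Ia]$ otherwise. Then $\tilde Q-\hat Q=O(\delta)$, and every retained action is optimal for $\tilde Q$.

Let $e[Ia]:=\tilde Q[Ia]-\hat Q[Ia]-\kappa_I$, with $\kappa_I$ chosen so that $\sum_a\hat b[Ia]e[Ia]=0$. For every sequence $Ia$ of either player, add $e[Ia]/\pi(I)$ to the payoff of each leaf that follows $Ia$. This gives payoffs $u'=u+O(\delta/\epsilon^D)$.

Consider the effect on $\hat Q[Ia]$. The terms added for later moves have conditional mean zero. Those added for earlier moves do not depend on $a$. The term added for $Ia$ contributes $e[Ia]$. So the new counterfactual values at $I$ equal $\tilde Q[Ia]$ up to a constant, and every action played with probability above $\epsilon$ is optimal. By backward induction, $\hat b$ is an $\epsilon$-EFPE for $u'$.

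Letting $\epsilon\to0$ gives $(u,0,\zeta_D)\in\mathrm{cl}\,W$, and hence $(0,\zeta_D)\in\mathrm{cl}(W_u)$. This means that $\zeta_D\in\mathcal E$, so $d^\star\le D$.

For tightness, take $a_1>\dots>a_{D+2}$. At each of $D$ successive nodes $i=1,\dots,D$, the first player either stops with payoff $a_i$ or continues. After the last node, the second player chooses between the payoffs $a_{D+1}$ and $a_{D+2}$. Every EFPE chooses the latter.

Along $\lambda=\epsilon^{-D+1/2}$, formula (5) shows that each continuation has probability $O(\epsilon)$. So the second player's scaled cost difference is $O(\lambda\epsilon^D)\to0$, and that player's strategy tends to the uniform one. Thus $d^\star\ge D$ by Corollary 1. Since $K=D-1$, Theorem 3 gives equality. ∎

## C Proofs Omitted from Section 6

### C.1 Behavioral Convergence

**Proof of Theorem 6.** Note that $\theta=\delta/\epsilon^{K+1}$. Take (L1)–(L4), and impose equality in (L2) for the first player's discarded sequences and in (L4) for the second player's retained sequences. Write this system as $Aw\ge f$, splitting each equation into two inequalities. Up to sign, its nonzero minors are minors of the tableau.

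By (5) and (7), the vector $\bar w=(x,m,s)$ associated with $z_{\lambda,\epsilon}$ satisfies $A\bar w\ge f-\delta'\mathbf 1$ for some $\delta'=O(\delta)$. This relaxed polyhedron is bounded. Indeed, a recession direction has $x=0$ by (L1) and (L2). It then has $m=0$ and $s=0$ by (L3), bottom-up, because every infoset has a retained action.

So $\bar w$ is a convex combination of vertices $\bar w_B=A_B^{-1}(f_B-\delta'\mathbf 1)$. For each such basis $B$, let $w_B:=A_B^{-1}f_B$ and $\Delta_B:=|\det A_B|$. By Lemma 2,
$$c\epsilon^K\le\Delta_B\le C,\qquad\|\bar w_B-w_B\|\le C\delta/\Delta_B.$$

For any row $i$, it follows that $A_iw_B-f_i\ge-C\delta/\Delta_B$. On the other hand,
$$|A_iw_B-f_i|=\frac1{\Delta_B}\left|\det\begin{pmatrix}A_B&f_B\\A_i&f_i\end{pmatrix}\right|,$$
which is either zero or at least $c\epsilon^{K+1}/\Delta_B$. When $\theta$ is small, this rules out a negative slack. Hence $Aw_B\ge f$.

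In particular, $x_B\in\mathcal X^\epsilon$, so $x_B[\sigma]>0$. For $\sigma\ne\varnothing$, Cramer's rule and Lemma 2 then give $x_B[\sigma]\ge c\epsilon^{K+1}/\Delta_B$. Therefore,
$$|\bar x_B[\sigma]-x_B[\sigma]|\le C\delta/\Delta_B\le C\theta\min\{x_B[\sigma],\epsilon\}.$$
Let $\hat w$ be the convex combination of the $w_B$ with the weights used for $\bar w$. It satisfies $A\hat w\ge f$, and its $x$-part $\hat x$ satisfies the required bound by the concavity of the minimum. Construct $\hat y$ symmetrically.

For each nonempty sequence $Ja$ of the second player, either it is retained and $\hat s[Ja]=0$, or it is discarded and $\hat y[Ja]=\epsilon\,\hat y[\sigma(J)]$. By (2), $\hat y$ is a best response to $\hat x$ in $\mathcal Y^\epsilon$. Symmetrically, $\hat x$ is a best response to $\hat y$. ∎

**Proof of Theorem 7.** If the condition holds, then $\theta\to0$. By Theorem 6, the behavioral probabilities of $z_k$ are within a factor $1+O(\theta)$ of those of an $\epsilon_k$-EFPE. This proves sufficiency.

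Otherwise, pass to a subsequence with $\lambda_k\epsilon_k^{K+1}\le M\log(1/\epsilon_k)$ for some $M>0$. Modify $\Gamma_K$ by letting $p_{K+1}$ also follow action $1$ at $q_K$, and by giving the second player a new infoset $g$ with parent $\varnothing$ and actions $\{0,1\}$. There are still $K$ internal sequences. Build the game as in Section 5.2, with $\gamma\le1/M$, from
$$\Phi':=(q_0-2)r+\sum_{j=0}^{K-1}(2-4q_j+q_{j+1}p_{j+1})v_j+\big(8g-2q_K+q_Kp_{K+1}\big)v_K+9g.$$

*The perturbed equilibria.* Consider an $\epsilon$-EFPE with $\epsilon\le1/16$. The proof of Lemma 3 applies for $j<K$, and it gives $q_j\in[1/2,3/4]$ and $0<v_j\le1/4$. Hence $p_K=\epsilon$. Also $g=\epsilon$, since its coefficient is at least $1$. The coefficients of $q_K$ and $v_K$ are, respectively,
$$\chi:=\epsilon v_{K-1}-(2-p_{K+1})v_K\qquad\text{and}\qquad8\epsilon-(2-p_{K+1})q_K.$$

If $\chi>0$, then $q_K=\epsilon$, so $v_K=1-2\epsilon$ and $\chi<0$. If $\chi<0$, then $q_K=1-\epsilon$, so $v_K=-(1-2\epsilon)$ and $\chi>0$. Thus $\chi=0$, which gives $0<v_K\le\epsilon$ and then $p_{K+1}=\epsilon$. So every behavioral EFPE has
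$$p_{K+1}=0,\qquad v_K=0,\qquad q_j\in[1/2,3/4]\ \text{ for }j<K.\tag{9}$$

*The regularized equilibria.* Pass to a further subsequence on which the behavioral profiles converge, and suppose that the limit satisfies (9). We drop the index $k$ and write $S_j:=\gamma\lambda v_j$. The derivation of (8) applies for $j<K$, so $S_{K-1}\le\gamma\lambda\epsilon^K+O(1)$.

Since $v_K\to0$, the first player mixes almost evenly at $v_K$. By (5), this forces $8g-(2-p_{K+1})q_K=O(1/\lambda)$. As $g\le\epsilon+e^{-c\lambda}$, we get $q_K=O(\epsilon+1/\lambda)$.

By (6), the scaled cost of action $1$ at $q_K$ is then at least $\alpha\log\frac1{\epsilon+1/\lambda}-O(1)$, where $\alpha\ge2$ is the weight of that infoset. By (6) at $p_K$ and $p_{K+1}$, the same cost is at most $\epsilon S_{K-1}+\epsilon S_K-2S_K+O(1)$. Therefore,
$$(2-\epsilon)S_K\le\gamma\lambda\epsilon^{K+1}-\alpha\log\frac1{\epsilon+1/\lambda}+O(1).$$

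If $\lambda\epsilon\ge1$, the right-hand side is at most $\log(1/\epsilon)-2\log(1/(2\epsilon))+O(1)$. If $\lambda\epsilon<1$, it is at most $\gamma+O(1)$. In both cases, $S_K$ is bounded from above. By (6), $p_{K+1}$ stays away from zero, which contradicts (9). ∎

### C.2 Convergence Rates

**Proof of Theorem 8.** Let $\rho:=\lambda/(\lambda+\eta)$, with $\rho:=1$ if $\lambda=\infty$.

*Item 1.* We use Theorem 3 of BMT in the following form. For a sufficiently small game-dependent $\eta$ and for $\lambda\ge\eta$,
$$\|z^t-z_{\lambda,\epsilon}\|_2\le C\big(1+B^\epsilon(z_{\lambda,\epsilon}\,|\,z^0)\big)^{1/2}\rho^{t/2}.$$
Since $z^0$ minimizes $H^\epsilon$ and lies in the relative interior of $\mathcal Z^\epsilon$, the divergence equals $H^\epsilon(z_{\lambda,\epsilon})-H^\epsilon(z^0)=O(1)$.

Our parameters give $\rho^{T/2}\le1/T$ for large $T$. They also give $\lambda\epsilon^{K+1}=\eta\log^2T/4$, so $\theta\to0$. By Theorems 6 and 1, $z_{\lambda,\epsilon}$ is within $O(\epsilon)$ of $\mathcal E$, which proves the claim.

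*Item 2.* Suppose that $\tilde z$ minimizes $\vartheta^\top z+H^\epsilon(z)$ for some vector $\vartheta$. By (5), it lies in the relative interior of $\mathcal Z^\epsilon$, so $B^\epsilon(z\,|\,\tilde z)=\vartheta^\top z+H^\epsilon(z)+\text{const}$ on $\mathcal Z^\epsilon$. Hence, $P(\tilde z,z')$ minimizes $\rho(\vartheta+\eta G(z'))^\top z+H^\epsilon(z)$. By induction, $z^t$ minimizes
$$\sum_{i=0}^{t-1}\omega_{t,i}\,G(z^i)^\top z+H^\epsilon(z),\qquad\omega_{t,i}:=\eta\rho^{t-i+1}+\eta\rho\,\mathbb 1[i=t-1]\le2\eta\rho^{t-i}.$$

The total weight $\Lambda_t:=\sum_i\omega_{t,i}$ satisfies $\tau_t\le\Lambda_t\le t+1$, where $\tau_t:=\eta\sum_{i=1}^t\rho^i$. The coefficient of $r$ in $\Phi$ is at most $-1$, so $r^t\le\epsilon+e^{-c\tau_t}$.

Thus, $y^T$ is as in Lemma 4, with $\Lambda=\Lambda_T$ and $\bar x$ a weighted average of the earlier iterates. Moreover,
$$R=\gamma\sum_{i<T}\omega_{T,i}\,r^i\le\gamma\epsilon(T+1)+2\gamma\sum_{i<T}\eta\rho^{T-i}e^{-c\tau_i}.$$
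By the rearrangement inequality, the last sum is at most
$$\sum_{i<T}\eta\rho^{i+1}e^{-c\tau_i}=\sum_{i<T}(\tau_{i+1}-\tau_i)e^{-c\tau_i}\le e^c\int_0^\infty e^{-c\tau}d\tau,$$
where we used $\tau_{i+1}-\tau_i\le1$. So $R=O(\epsilon T+1)$.

Now, $\|z^T-z^\circ\|_2\ge p_{K+1}\ge\epsilon$. We may therefore assume that $\epsilon\le\min\{1/16,\,T^{-1/(K+1)}\}$. We may also assume that $q_0,\dots,q_K\in[1/4,7/8]$, since otherwise the distance is at least $1/4$. Lemma 4 then gives $S_K=O(\epsilon^{K+1}T+1)=O(1)$, and (6) gives $p_{K+1}\ge c$.

The bound for $z_{\lambda,\epsilon}$ follows from the same case analysis, with $R=O(\epsilon\lambda+1)$ and $\lambda$ in place of $T$. ∎
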